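# The Memory Needed for Multishot Network Decoding in Family E

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much memory intermediate nodes need for repeated use of a network to approach the Singleton Cut-Set Bound, when the adversary is confined to the same edges in all rounds. We treat the networks $\mathfrak E_t$, the first of which is the Diamond Network, with causal nodes that know the round number. Over every alphabet, $\lfloor t/2\rfloor+1$ states suffice and half as many do not. This determines the memory to within one bit. The lower bound holds for arbitrary outer codes and uses Tucker's lemma. For memoryless nodes, we find the largest code for the Diamond Network over sufficiently many rounds, the limiting binary capacity of $\mathfrak E_t$ for odd $t$, and the large-alphabet asymptotics for every fixed $t$.

## I. Introduction

When errors are confined to part of a network, the intermediate nodes may have to take part in decoding. Ravagnani and Kschischang [1] gave a framework for such adversaries and proved a Singleton Cut-Set Bound. The Diamond Network fails to meet this bound in one use [2]. It is the first member of the family $\mathfrak E_t$ of [3], in which an adversary attacks $t$ of the $2t+1$ source edges and the bound equals $1$. The one-shot capacity of the whole family was recently computed in [4].

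Cotardo, Matthews, Ravagnani and Shapiro [5] asked what is gained by using a network $i$ times. In their Scenario A.1 the attacked edges stay fixed. For the Diamond Network over $q$ symbols they obtain $q^i-1$ codewords, with a scheme that assumes that an attacked symbol is always changed. Their sequel [6, Proposition 4.9] states the value $q^i-b$ for $\mathfrak E_t$, with $b$ independent of $i$. Both rates tend to the cut-set bound. By [4], this limit is indeed attained if each node may store all $i$ rounds before transmitting.

In this paper, we show how far that storage can be reduced. Our adversary has fixed edges but may leave any symbol unchanged, and each node is a causal machine with $K$ states and a free round counter. Let $m=\lfloor t/2\rfloor$, and let $K^*$ be the least $K$ for which rates tending to $1$ are achievable. Our main result is that, for every $t$ and every alphabet,
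$$\lceil m/2\rceil+1\le K^*\le m+1 .$$
The memory needed is therefore $\log_2t+O(1)$ bits, whatever the alphabet. The Diamond Network is the only member of the family that approaches the bound without memory. In particular, the formula of [6] does not hold for round-by-round network codes against this adversary.

We also measure what memoryless nodes achieve. For the Diamond Network and large $i$, the optimal code size is exactly $\max_k\binom ik(q-1)^{i-k}$. For odd $t$, the limiting binary capacity of $\mathfrak E_t$ is $2/(t+1)$. For fixed $t$ and $q\to\infty$, the number of messages per round is asymptotic to its one-shot value.

Relays with limited processing were studied for random noise on line networks in [7]. We know of no earlier lower bound on node memory against restricted adversaries.

Section II sets up the model. Section III treats nodes with memory, and Section IV treats memoryless nodes. Section V lists what remains open.

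## II. Network Decoding with Memory

Throughout, $\mathcal A$ is an alphabet of size $q\ge2$, $t\ge1$ is an integer, and $m=\lfloor t/2\rfloor$. We write $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$.

The network $\mathfrak E_t=([t,t+1],[1,1])$ has a source, two intermediate nodes $V_1,V_2$, and a terminal. There are $t$ edges from the source to $V_1$ and $t+1$ edges from the source to $V_2$. Each intermediate node has one edge to the terminal. Every edge carries one symbol per round. The **Diamond Network** is $\mathfrak E_1$.

The **adversary** knows the codes and the transmitted word. It selects at most $t$ source edges, once for all rounds. In each round it may write any symbols on these edges, including the correct ones.

**Definition II.1.** A **$K$-state network code** for $i$ rounds assigns, to each intermediate node $V$ with $a$ incoming edges, functions
$$\mathcal F_{V,j}:[K]\times\mathcal A^a\to[K]\times\mathcal A,\qquad j\in[i].$$
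The node starts in state $1$. In round $j$ it applies $\mathcal F_{V,j}$ to its state and its input, obtaining its next state and its output. The code is **memoryless** if $K=1$.

**Definition II.2.** An **outer code** is a nonempty set $C\subseteq(\mathcal A^{2t+1})^i$. It is **unambiguous** for a network code if no sequence at the terminal can arise from two different codewords. Let $M_i(K)$ be the largest size of an outer code that is unambiguous for some $K$-state network code, and put
$$\mathrm C_i(K)=\frac{\log_qM_i(K)}{i},\qquad \mathrm C_\infty(K)=\lim_{i\to\infty}\mathrm C_i(K).$$

Codes can be concatenated by resetting the states. By Fekete's lemma, the limit exists and equals $\sup_i\mathrm C_i(K)$. The case $K=1$ is the compound zero-error setting of [1]. The following one-shot result is known.

**Theorem II.3** ([4, Theorem 3.8]). If $t=2m+\alpha$ with $\alpha\in\{0,1\}$, and $q\ge m+1+\alpha$, then $M_1(1)=\lfloor(q-\alpha)/(m+1)\rfloor$.

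Our converse arguments examine only $V_2$, whose incoming edges we identify with $[t+1]$.

**Notation II.4.** Let $c$ be a codeword, $U\subseteq[t+1]$, and $I$ an interval of rounds. A **$U$-path of $c$ on $I$** consists of a starting state and inputs to $V_2$ during $I$ that agree with $c$ on the edges outside $U$. It has an end state and an output word. A $\emptyset$-path is called **clean**. We write $\Omega_U(c)\subseteq\mathcal A^i$ for the set of outputs of $U$-paths of $c$ on $[i]$ that start in state $1$.

**Lemma II.5.** Let $C$ be unambiguous.

1. If $c,c'\in C$ are distinct and $|U|+|U'|\le t$, then $\Omega_U(c)\cap\Omega_{U'}(c')=\emptyset$.
2. If $|U|\le m$, then $\sum_{c\in C}|\Omega_U(c)|\le q^i$.

*Proof.* Split the $t$ edges into $V_1$ into two sets, of sizes at most $t-|U|$ and $t-|U'|$. When $c$ is sent, the adversary writes $c'$ on the first set. When $c'$ is sent, it writes $c$ on the second. Then $V_1$ receives the same sequence in both cases, and the adversary can still attack $U$ and $U'$ respectively. The outputs of $V_2$ must therefore differ. Part 2 follows by taking $U'=U$. ∎

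Taking $U=\emptyset$ recovers the cut-set bound $\mathrm C_i(K)\le1$.

## III. Multishot Regime I: Nodes with Memory

This section bounds
$$K^*=\min\{K:\mathrm C_\infty(K)=1\}.$$
We give a construction first and then two converse results.

### A. A Scheme with $m+1$ States

Put
$$B_n=\max_{0\le k\le n}\binom nk(q-1)^{n-k}.$$
By Stirling's formula, $B_n\sim\kappa_q\,q^n/\sqrt n$ for a constant $\kappa_q>0$.

The scheme combines three known ideas: the alarm symbol of [2], the reporting of vote counts from [4], and the detection of one-directional errors by constant-weight codes [8]. Since the attacked edges are fixed, a node only has to report its worst vote.

**Proposition III.1.** Let $r=\lceil\log_q(m+1)\rceil$ and $i>r$. Then $M_i(m+1)\ge B_{i-r}$. If $t$ is even, then $M_i(m+1)\ge q^{i-r}$. In particular, $\mathrm C_\infty(m+1)=1$.

*Proof.* Fix $\star\in\mathcal A$ and let $n=i-r$. For even $t$, let $X=\mathcal A^n$. For odd $t$, let $X$ consist of the words with exactly $k$ stars, where $k$ attains $B_n$. The source sends $x\in X$ on every edge, followed by $r$ fixed symbols.

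Rename the states $0,\dots,m$, with initial state $0$. In each of the first $n$ rounds, a node with $a$ inputs outputs the symbol holding a strict majority, or $\star$ if there is none. If $\mu$ is the largest multiplicity among its inputs, it replaces its state $d$ by
$$\max\{d,\ \min\{m,a-\mu\}\}.$$
In the last $r$ rounds it transmits its state.

Let $V_k$ have $a_k$ incoming edges, of which $u_k$ are attacked, and let it report the state $d_k$. The following facts hold.

- We have $d_k\le u_k$.
- If $V_k$ ever sees no strict majority, then $d_k=m$ and $u_k\ge a_k/2$.
- If a wrong symbol ever holds a strict majority at $V_k$, then $u_k\ge a_k-d_k$. Indeed, in that round $u_k\ge\mu$ and $a_k-\mu\le m$.

The terminal accepts the word from $V_2$ if $d_2\le d_1$ and that word lies in $X$. Otherwise it accepts the word from $V_1$.

Suppose $d_1<d_2$. Then $d_1<m$, so $V_1$ always saw a strict majority. A wrong one would give $u_1+u_2\ge t-d_1+d_2>t$. Hence $V_1$ sent $x$.

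Suppose $d_2\le d_1$. A wrong majority at $V_2$ would give $u_1+u_2\ge d_1+t+1-d_2>t$. So $V_2$ sent $x$ with some entries possibly replaced by stars. If it sent $x$, decoding is correct. Otherwise it saw no strict majority in some round, so $u_2\ge m+1$ and $u_1\ge d_1\ge d_2=m$. This forces $t=2m+1$ and $u_1=m$, and hence $V_1$ sent $x$. The word from $V_2$ has too many stars to lie in $X$, so decoding is again correct. ∎

### B. Fewer than $m+1$ States

With even one state fewer, codes of order $q^i/\sqrt i$ no longer exist.

**Proposition III.2.** For fixed $q$, $t$ and $K\le m$, we have $M_i(K)=O(q^i\log i/i)$.

*Proof.* Let $C$ be unambiguous and let $i$ be large. Put $L=\lceil2\log_qi\rceil$, and fix $b=\lfloor i/L\rfloor$ disjoint intervals of length $L$. Call such an interval $I$ *active* for $c$ if some $[m]$-path of $c$ on $I$, starting from the state of the unattacked transmission, has a different output from the clean path.

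If all intervals are active, then $\Omega_{[m]}(c)$ contains $b$ words that first depart from the clean output in different intervals. By Lemma II.5, at most $q^i/b$ codewords are of this kind.

For any other codeword $c$, choose an inactive interval $I$, and let $x$ be the clean state at its start. Let $X_s$ be the set of end states of $[s]$-paths of $c$ on $I$ from $x$. The nonempty sets $X_0\subseteq\dots\subseteq X_m$ have size at most $m$, so $X_s=X_{s+1}$ for some $s<m$. Record $I$, $s$, $x$, the clean output before $I$, and the symbols of $c$ on edge $s+1$ after $I$. There are at most $bmKq^{i-L}$ records.

Suppose that $c\ne c'$ have the same record. Let $z$ be the input sequence equal to $c'$ on the edges $[s+1]$ and to $c$ on the other $t-s$ edges. Give $V_2$ the input $c'$ before $I$, and $z$ from the start of $I$ onward. The output lies in $\Omega_{[t+1]\setminus[s+1]}(c')$.

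The same output lies in $\Omega_{[s]}(c)$. Before $I$, the clean path of $c$ produces it and reaches $x$. On $I$, the input $z$ gives an $[s+1]$-path of $c$. Some $[s]$-path has the same end state, and it has the same output because $I$ is inactive. After $I$, the input $z$ agrees with $c$ outside $[s]$.

This contradicts Lemma II.5. Hence $|C|\le q^i/b+bmKq^{i-L}$. ∎

### C. Half as Many States

Proposition III.2 does not give a loss in rate. A node might announce an attack through its output when it first notices it, which makes every interval active at little cost. To obtain a loss in rate, the adversary will first drive the node into states where it has nothing left to announce. This must be done on edges that are attacked under both of the codewords being confused.

We find such edges using the following discrete form of the Borsuk–Ulam theorem. A **signed set** in $[n]$ is a pair $(W,Z)$ of disjoint subsets, not both empty.

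**Theorem III.3** (Tucker's lemma; see [9]). Let $\lambda$ map the signed sets in $[n]$ to $\{\pm1,\dots,\pm k\}$. Suppose that $\lambda(Z,W)=-\lambda(W,Z)$, and that $\lambda(W,Z)\ne-\lambda(W',Z')$ whenever $W\subseteq W'$ and $Z\subseteq Z'$. Then $k\ge n$.

Let $\mathcal S$ be the family of subsets of $[t+1]$ of size at most $m$. The labeling in the next proof is modeled on Matoušek's proof of Kneser's conjecture [9].

**Lemma III.4.** Let $Q$ be a finite poset with a strictly increasing function $\operatorname{rk}:Q\to\{0,\dots,\ell\}$, where $\ell<m$. For every order-preserving map $\Sigma:\mathcal S\to Q$, there are disjoint $W,Z\in\mathcal S$ with $|W|<|Z|$ and $\Sigma(W)=\Sigma(Z)$.

*Proof.* Suppose instead that disjoint sets with the same image always have the same size. Comparison with $\emptyset$ shows that $\operatorname{rk}\Sigma(W)\ge1$ for every nonempty $W\in\mathcal S$. Fix a total order on $Q$, and label the signed sets in $[2m+1]$ as follows.

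If one of $W,Z$ has more than $m$ elements, the label has absolute value $2\ell+1$. It is positive exactly when that set is $W$.

Otherwise the absolute value is $\operatorname{rk}\Sigma(W)+\operatorname{rk}\Sigma(Z)\in[2\ell]$. If $\Sigma(W)\ne\Sigma(Z)$, the label is positive exactly when $\Sigma(W)$ comes first in the total order. If $\Sigma(W)=\Sigma(Z)$, it is positive exactly when $\min(W\cup Z)\in W$.

Exchanging $W$ and $Z$ negates the label. Suppose that $(W,Z)$ and $(W',Z')$ have opposite labels, with $W\subseteq W'$ and $Z\subseteq Z'$. The absolute value cannot be $2\ell+1$, since $W'$ and $Z'$ cannot both have more than $m$ elements. Equality of the rank sums then gives $\Sigma(W)=\Sigma(W')$ and $\Sigma(Z)=\Sigma(Z')$. As the signs differ, all four images coincide.

Our supposition now gives $|W|=|Z'|=|W'|$ and $|Z|=|W'|=|Z'|$. The two signed sets are therefore equal, which is impossible. Theorem III.3 yields $2\ell+1\ge2m+1$, a contradiction. ∎

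For the rest of this subsection, assume $t\ge2$ and take $K=\lfloor(m+1)/2\rfloor$, so that $2K-2<m$. Fix a $K$-state network code and an unambiguous code $C$.

The **type** of an interval $I$ for a codeword $c$ is the family of relations $(R_U)_{U\in\mathcal S}$ on $[K]$, where $xR_Uy$ means that some $U$-path of $c$ on $I$ leads from $x$ to $y$. With $\sigma=|\mathcal S|$, there are at most $\tau=2^{\sigma K^2}$ types. By Ramsey's theorem, choose $N$ so that every $\tau$-coloring of the pairs in $\{0,\dots,N\}$ has a monochromatic set of size four. Put
$$\gamma=\frac1{2\sigma^3},\qquad \Gamma=1+(N+1)^4\tau K,$$
and choose an integer $L$ with $2^{\gamma L}\ge2\Gamma$. All these constants depend only on $t$.

Fix $b=\lfloor i/(NL)\rfloor$ disjoint **blocks**, each made of $N$ consecutive intervals of length $L$. The objects defined next depend on the codeword $c$ and on the block.

Color each pair of the $N+1$ division points of the block by the type of the interval between them. This standard device from automata theory gives consecutive intervals $I_1,I_2,I_3$, each of length at least $L$, such that $I_1$, $I_2$, $I_3$ and $I_1\cup I_2$ have the same type $(R_U)$. Hence $R_U\circ R_U=R_U$, and each $R_U$ is transitive. The relation $R_\emptyset$ is the graph of a map $\pi$ with $\pi\circ\pi=\pi$, and it is contained in every $R_U$.

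Call a state $y$ **$U$-recurrent** if $\pi(y)=y$ and $yR_Uy'$ always implies $y'R_Uy$. Every state $x$ has a $U$-recurrent $R_U$-successor. To see this, choose a successor $x'$ of $x$ whose own successor set $D$ is smallest. By transitivity and minimality, every element of $D$ has successor set $D$. Then $\pi(x')\in D$ is as required.

For $U\in\mathcal S$, define a $U$-path $\rho_U(c)$ on $[i]$, starting in state $1$, as follows. On the interval $I_1$ of each block, it moves to a $U$-recurrent state $y_U$ of that block. In all other rounds it is clean. Since $\pi(y_U)=y_U$, it is again in state $y_U$ at the ends of $I_2$ and $I_3$.

A block is **quiet** for $c$ if, for all $U\subseteq W$ in $\mathcal S$, every $W$-path of $c$ on $I_2\cup I_3$ from $y_U$ to $y_U$ has the same output as $\rho_U(c)$ on that interval.

**Lemma III.5.** At most $\sigma q^i2^{-\gamma b}$ codewords have fewer than $b/2$ quiet blocks.

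*Proof.* For such a codeword, some pair $U\subseteq W$ violates the condition in at least $b/(2\sigma^2)\ge\gamma b$ blocks. In each of these blocks we may either follow $\rho_U(c)$ or substitute a $W$-path with the same endpoints and a different output. The choices are independent, so $|\Omega_W(c)|\ge2^{\gamma b}$. Now apply Lemma II.5(2) to each $W\in\mathcal S$. ∎

**Lemma III.6.** In a block that is quiet for $c$, there are $U,W,Z\in\mathcal S$ with $U\subseteq W$, $W\cap Z=\emptyset$ and $|W|<|Z|$, such that the following hold for $y=y_U$.

1. Every $Z$-path of $c$ on $I_2$ from $y$ has the same output as $\rho_U(c)$ on $I_2$.
2. If $yR_Zy'$, then some $W$-path of $c$ on $I_3$ leads from $y'$ to $y$ and has the same output as $\rho_U(c)$ on $I_3$.

*Proof.* For $W\in\mathcal S$, let $P_W=\{y_U:U\subseteq W\}$. Write $x\sim_Wx'$ if $x=x'$, or if both $xR_Wx'$ and $x'R_Wx$. This is an equivalence relation. The map $\Sigma(W)=(P_W,\sim_W)$ is order-preserving when pairs are ordered by inclusion in both entries. On pairs consisting of a nonempty subset of $[K]$ and an equivalence relation on $[K]$, the function
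$$\operatorname{rk}(P,\sim)=(|P|-1)+(K-\text{number of classes of }\sim)$$
is strictly increasing and takes values in $\{0,\dots,2K-2\}$.

Lemma III.4 gives disjoint $W,Z$ with $|W|<|Z|$ and $\Sigma(W)=\Sigma(Z)$. Since $y_Z\in P_Z=P_W$, there is $U\subseteq W$ with $y_U=y_Z$. Call this state $y$.

As $y$ is $Z$-recurrent, any $Z$-path on $I_2$ from $y$ can be continued on $I_3$ back to $y$. By quietness for the pair $Z\subseteq Z$, its output is that of the clean path from $y$. This is also the output of $\rho_U(c)$, which proves part 1.

If $yR_Zy'$, then $y\sim_Zy'$ by recurrence, and so $y\sim_Wy'$. Thus $yR_Wy'$ and $y'R_Wy$; when $y'=y$, this follows from $\pi(y)=y$. We obtain a $W$-path from $y$ to $y'$ on $I_2$ and back to $y$ on $I_3$. By quietness for $U\subseteq W$, its second half satisfies part 2. ∎

We can now prove the main converse.

**Theorem III.7.** For every $t\ge2$ there is $\varepsilon_t>0$ such that, for every $q\ge2$ and every $K\le(m+1)/2$,
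$$\mathrm C_\infty(K)\le1-\frac{\varepsilon_t}{\log_2q}.$$

*Proof.* It suffices to treat the largest such $K$, which was fixed above. Let $c$ have at least $b/2$ quiet blocks. One triple $(U,W,Z)$ satisfies Lemma III.6 on a set $J$ of at least $\gamma b$ blocks. Record:

- the triple and the set $J$;
- for each block in $J$, the intervals $I_1,I_2,I_3$, their type, and the state $y_U$;
- the output of $\rho_U(c)$ in all rounds outside the intervals $I_2$ of the blocks in $J$.

The number of records is at most
$$\sigma^3\,\Gamma^b\,q^{\,i-\gamma bL}\le\sigma^3q^i2^{-b}.$$

Suppose that $c\ne c'$ have the same record. We construct a path of $c'$ that attacks only edges outside $Z$ and produces the output of $\rho_U(c)$. It follows $\rho_U(c')$, except on $I_2\cup I_3$ in the blocks of $J$.

In such a block, it enters $I_2$ in the recorded state $y$. During $I_2$, leave $c'$ on $Z$ and write $c$ on all other edges. The result is a $Z$-path of $c$ from $y$. By Lemma III.6(1) for $c$, its output is that of $\rho_U(c)$ on $I_2$. Its end state $y'$ satisfies $yR_Zy'$, and the relation $R_Z$ is the same for both codewords.

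On $I_3$, use the $W$-path given by Lemma III.6(2) for $c'$. It returns to $y$ with the output of $\rho_U(c')$, and we resume following $\rho_U(c')$. Since $U\subseteq W$ and $W\cap Z=\emptyset$, no edge of $Z$ is ever attacked.

The output agrees with that of $\rho_U(c)$ on the recorded intervals $I_2$. Elsewhere it agrees with that of $\rho_U(c')$, and hence with that of $\rho_U(c)$ because the records are equal. It therefore lies in
$$\Omega_U(c)\cap\Omega_{[t+1]\setminus Z}(c').$$
As $|U|+t+1-|Z|\le t$, this contradicts Lemma II.5.

So the records are distinct. Together with Lemma III.5, this gives $|C|\le2\sigma^3q^i2^{-\gamma b}$. The theorem follows with $\varepsilon_t=\gamma/(NL)$. ∎

For fixed $t$, Theorem II.3 shows that the order $1/\log q$ of this gap is correct. Combining Proposition III.1 with Theorem III.7 gives the result announced in the introduction.

**Corollary III.8.** For every $t\ge1$ and every alphabet,
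$$\lceil m/2\rceil+1\le K^*\le m+1.$$
The two bounds differ by a factor less than $2$, and they coincide for $t\le3$.

## IV. Multishot Regime II: Memoryless Nodes

We now take $K=1$ and write $f_j:\mathcal A^{t+1}\to\mathcal A$ for the function of $V_2$ in round $j$. Each $\Omega_U(c)$ is then a Cartesian product over the rounds.

### A. The Diamond Network

Here the cut-set bound is approached without memory, and we determine how quickly. Compound zero-error problems are known to lead to Sperner-type questions [10]. The proof below combines Lubell's chain counting [11] with a linear independence argument of the kind used by Blokhuis [12].

**Theorem IV.1.** Let $t=1$. If one memoryless network code is repeated in all rounds, the largest possible unambiguous code has size $B_i$, for every $i$. If the network code may vary with the round, then $M_i(1)=B_i$ for all $i$ sufficiently large in terms of $q$.

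*Proof.* Proposition III.1, with $m=r=0$, attains $B_i$ with a repeated network code.

For the converse, view each $f_j$ as a $q\times q$ table. Call round $j$ *starred* if the table has both a constant row and a constant column. These have a common value $\star_j$, which occurs in every row. Let $n$ be the number of starred rounds, and let $p$ be the number of rounds with no constant row. After exchanging the two edges if necessary, $p\ge(i-n)/2$.

For a codeword $c$, let $w_j(c)$ be its clean output in round $j$, and let $Y_j(c)$ be the set of entries in the row that it selects. Lemma II.5 gives
$$w(c')\notin\prod_jY_j(c)\qquad\text{for }c'\ne c. \tag{IV.1}$$

Order the words on the starred rounds by declaring $v\le v'$ if $v'$ arises from $v$ by replacing entries with the corresponding stars. Form a random chain by choosing a uniform star-free word and starring its positions in uniform random order. A word with $k$ stars lies on this chain with probability $1/\big(\binom nk(q-1)^{n-k}\big)\ge1/B_n$. So antichains have size at most $B_n$, and Dilworth's theorem partitions the poset into at most $B_n$ chains.

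List the codewords whose clean outputs on the starred rounds lie in one chain as $c_1,\dots,c_h$, in weakly increasing order. For $k<l$, we have $w_j(c_l)\in Y_j(c_k)$ in every starred round. By (IV.1), this fails in some other round.

For each round $j$ that is not starred, choose $g_{k,j}:\mathcal A\to\mathbb R$ supported on $Y_j(c_k)$, with value $1$ at $w_j(c_k)$. In the $p$ rounds without a constant row, $|Y_j(c_k)|\ge2$, so we may also require its values to sum to zero. Put $g_k(v)=\prod_jg_{k,j}(v_j)$, the product being over the rounds that are not starred.

Then $g_k(w(c_k))=1$, and $g_k(w(c_l))=0$ for $k<l$. The $g_k$ are thus linearly independent, and they lie in a tensor product space of dimension $(q-1)^pq^{i-n-p}$. Summing over the chains,
$$|C|\le B_n(q-1)^pq^{i-n-p}.$$

For a repeated network code, either $n=i$, or $n=0$ and $p=i$. In both cases $|C|\le B_i$.

In general, $|C|\le B_n\beta^{i-n}$ with $\beta=\sqrt{q(q-1)}$. Since $B_{n+1}/B_n\to q>\beta$, the sequence $B_n\beta^{-n}$ is eventually increasing and is unbounded. For large $i$, its maximum over $n\le i$ occurs at $n=i$, so $|C|\le B_i$. ∎

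**Remark IV.2.** We have $B_i=(q-1)^i$ exactly when $i\le q-1$. A repeated network code therefore first beats the one-shot rate at $i=q$. The larger value $q^i-1$ of [5] is attained when the adversary must change its symbol in every round. It is also attained when nodes treat all rounds as one symbol of $\mathcal A^i$.

### B. Family $\mathfrak E$

For $t\ge2$, Theorem III.7 gives $\mathrm C_\infty(1)<1$. We now compute the loss over large alphabets and bound it over the binary alphabet.

**Proposition IV.3.** For fixed $t$ and $q\to\infty$,
$$q^{\mathrm C_\infty(1)}=(1+o(1))\,\frac q{m+1}.$$

*Proof.* Theorem II.3 gives the lower bound. For the upper bound we may assume $m\ge1$. Fix $0<\eta<1/m$. Let $Y_{s,j}(c)$ be the factor of $\Omega_{[s]}(c)$ in round $j$. For $0\le s<m$, call round $j$ *$s$-idle* for $c$ if $Y_{s,j}(c)=Y_{s+1,j}(c)$.

If $c$ has at most $\eta i$ idle rounds for each $s$, then $|Y_{m,j}(c)|\ge m+1$ in at least $(1-m\eta)i$ rounds. By Lemma II.5, there are at most $q^i(m+1)^{-(1-m\eta)i}$ such codewords.

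For any other codeword, record an $s$ with more than $\eta i$ idle rounds, the set $J$ of those rounds, and the symbols on edge $s+1$ outside $J$. There are at most $m2^iq^{(1-\eta)i}$ records.

Suppose that $c\ne c'$ share a record. Consider the input equal to $c'$ on $[s+1]$ and to $c$ elsewhere. Its output lies in $Y_{s,j}(c)$ in every round $j$. In $J$ this holds by idleness, and outside $J$ the input agrees with $c$ off $[s]$. The output also lies in $\Omega_{[t+1]\setminus[s+1]}(c')$, contradicting Lemma II.5. Hence
$$q^{\mathrm C_\infty(1)}\le\max\{q(m+1)^{m\eta-1},\ 2q^{1-\eta}\}.$$
Let $q\to\infty$ and then $\eta\to0$. ∎

**Proposition IV.4.** For $q=2$,
$$\frac1{m+1}\le\mathrm C_\infty(1)\le\frac2{t+1}.$$
In particular, $\mathrm C_\infty(1)=2/(t+1)$ for odd $t$.

*Proof.* For the lower bound, send a word $x\in\{0,1\}^n$ of weight $\lfloor n/2\rfloor$ on every edge, in $m+1$ passes numbered $0,\dots,m$. In pass $s$, each node outputs $1$ exactly when more than $s$ of its inputs are $1$.

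Consider attacks on two words $x\ne x'$. Together they use at most $2t$ edges. So at some node, with $a$ inputs, they use $u$ and $u'$ edges with $u+u'\le a-1\le t$. By symmetry assume $u\le u'$, so that $u\le m$. Choose $j$ with $x_j=0$ and $x'_j=1$. At position $j$ of pass $u$, the node sees at most $u$ ones in the first case and at least $a-u'\ge u+1$ in the second. Its outputs differ, so the code is unambiguous. Its rate tends to $1/(m+1)$.

For the upper bound, let $0\le s\le t$. Say that round $j$ *separates at $s$ with value $v$* if there are inputs $z,z'$ such that:

- $f_j=v$ on all inputs agreeing with $z$ outside $[s]$;
- $f_j=1-v$ on all inputs agreeing with $z'$ on $[s+1]$.

For given $j$ and $v$, at most one $s$ has this property. If $s<s'$ both did, one input could agree on $[s+1]$ with the $z'$ for $s$, and outside $[s']$ with the $z$ for $s'$. It would have both outputs. Consequently, for some $s$, at most $2i/(t+1)$ rounds separate at $s$.

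For $c\ne c'$, the products $\Omega_{[s]}(c)$ and $\Omega_{[t+1]\setminus[s+1]}(c')$ are disjoint. In some round, their factors are therefore distinct singletons. That round separates at $s$, and the clean outputs of $c$ and $c'$ differ there. Hence $|C|\le2^{2i/(t+1)}$. ∎

## V. Open Questions and Future Work

We have determined, to within one bit, the memory with which $\mathfrak E_t$ approaches the cut-set bound against an adversary with fixed edges. The exact number of states remains open for $t\ge4$. Proposition III.2 suggests that it is $\lfloor t/2\rfloor+1$, but that proposition gives only a polynomial loss in code size. The constant $\varepsilon_t$ in Theorem III.7 comes from Ramsey's theorem and is presumably far from optimal.

For memoryless nodes, we have not determined the binary capacity for even $t$. We also do not know whether round-dependent network codes can beat $B_i$ on the Diamond Network for small $i$. Finally, the memory question can be asked for the families $\mathfrak A_t$ and $\mathfrak B_s$ of [3].
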